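\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\cg}{\mathcal G}
\newcommand{\ch}{\mathcal H}
\newcommand{\cf}{\mathcal F}
\newcommand{\ce}{\mathcal E}
\newcommand{\cm}{\mathcal M}
\newcommand{\sep}[3]{[#1\perp #2\mid #3]}
\newcommand{\con}[3]{[#1\not\perp #2\mid #3]}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\de}{de}
\DeclareMathOperator{\De}{De}
\DeclareMathOperator{\mb}{mb}

\begin{document}
\title[Causal Discovery for Max-Linear Bayesian Networks]{Query-Optimal Discovery and Complete Edge Orientation for Max-Linear Bayesian Networks}
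\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \texttt{PCstar} algorithm learns the skeleton and unshielded colliders of the weighted transitive reduction of a max-linear Bayesian network with $n$ nodes and in-degree $d$ from $O(n^{d+2})$ queries to a $C^*$-separation oracle. It orients certain cycles in an additional step of cost $O(d^n)$. We give an algorithm which does both with $O(n^2+nd^22^d)$ queries and in time $2^dn^{O(1)}$, for arbitrary weights, and we show that this number of queries is optimal for $d\le n/2$. For generic weights we also give a complete algorithm, which orients every identifiable edge at polynomial cost per member of the classical Markov equivalence class. Finally, we prove that deciding whether an edge is identifiable is coNP-complete, already for in-degree $11$. Thus, unless $\mathrm P=\mathrm{NP}$, max-linear models admit no efficient and complete analogue of Meek's orientation rules.
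\end{abstract}
\maketitle

\section{Introduction}

A directed graphical model describes each coordinate of a random vector in terms of its parents in a directed acyclic graph (DAG) $\cg$ and an independent noise term. In the \emph{max-linear Bayesian networks} (MLBNs) of Gissibl and Kl\"uppelberg \cite{GK}, which model the propagation of extreme events, the equations are
\[
X_i=\bigvee_{j\in\pa(i)}c_{ji}X_j\vee Z_i ,
\]
with positive edge weights $C=(c_{ji})$ and independent atom-free innovations $Z_i\ge0$. Only the heaviest paths between two nodes matter in such a model. This produces conditional independences which d-separation does not predict, and which are described by the $C^*$-separation criterion of \cite{AKLT}. Following \cite{BFHN}, we call the set of $C^*$-separation statements of $(\cg,C)$ its \emph{maxoid}.

Constraint-based causal discovery asks how much of the graph can be recovered from an independence oracle, and at what cost. For d-separation, the PC algorithm \cite{SG} together with Meek's rules \cite{Meek} finds every identifiable edge direction. The recursive algorithm MARVEL \cite{MAGK} does so with $O(n^2+nd^22^d)$ queries on $n$ nodes of in-degree at most $d$, and the same paper proves a lower bound of $\Omega(n^2+nd2^d)$. Bounds in terms of undirected clique size were obtained in \cite{FZU}. These guarantees assume faithfulness to d-separation, which fails for MLBNs.

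To our knowledge, the best result for a $C^*$-separation oracle is the \texttt{PCstar} algorithm of Am\'endola, Hollering and Nowell \cite[Theorem 4.18]{AHN}. It recovers the skeleton and unshielded colliders of the weighted transitive reduction of $(\cg,C)$ at cost $O(n^{d+2})$. For generic weights it also orients certain induced cycles, which are found by a search of cost $O(d^n)$. It is not claimed to find all identifiable directions.

In this paper, we improve on that theorem in both cost and completeness. Our algorithm \texttt{ElimStar} recovers the skeleton and the colliders, and orients a class of cycles containing all those which \cite{AHN} can certify from the oracle and orient. It uses $O(n^2+nd^22^d)$ queries and time $2^dn^{O(1)}$ in total, and needs no genericity (Theorem~\ref{thm:main}). For $d\le n/2$, no algorithm uses asymptotically fewer queries (Theorem~\ref{thm:lower}). The first phase is the elimination scheme of MARVEL, with a test that remains valid without faithfulness. The second phase replaces the search over cycles by two new rules, which take $O(n^2)$ queries.

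We then consider the problem of orienting \emph{every} identifiable edge. For generic weights we solve it in time $(2^d+N)n^{O(1)}$, where $N$ is the number of DAGs that are d-Markov equivalent to the reduction (Theorem~\ref{thm:complete}). We also show that the problem is coNP-complete for $d\le11$, and that under the Exponential Time Hypothesis $N$ cannot be replaced by $N^{o(1)}$ (Theorem~\ref{thm:hard}). The difficulty is caused by the weights, since unweighted $*$-separation has the classical equivalence classes \cite{AHST}. Learning a Bayesian network from an oracle is known to be hard when no DAG need match the oracle exactly \cite{CHM}. In our instances the oracle is matched exactly by a generic model.

Section~\ref{sec:prelim} fixes notation and reformulates $C^*$-separation. Section~\ref{sec:elim} treats the skeleton and the colliders. Section~\ref{sec:star} presents \texttt{ElimStar} and the lower bound. Section~\ref{sec:complete} is devoted to complete orientation, and Section~\ref{sec:outlook} lists open questions.

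\section{Preliminaries}\label{sec:prelim}

\subsection{Graph terminology}
We write $\pa(v)$, $\an(v)$ and $\de(v)$ for the parents, proper ancestors and proper descendants of $v$, and put $\An(v)=\an(v)\cup v$ and $\De(v)=\de(v)\cup v$. Braces around singletons are omitted. A set is \emph{ancestral} if it contains the ancestors of its elements. A \emph{trek} is a path without colliders, so directed paths are treks. The \emph{moral graph} of a DAG joins two nodes if they are adjacent or have a common child.

We use two standard facts on d-separation \cite{Lau}. A node $v$ is d-separated by $\pa(v)$ from each node outside $\De(v)\cup\pa(v)$. A set $K$ d-separates $i$ and $j$ if and only if it separates them in the moral graph of the subgraph induced on $\An(K\cup\{i,j\})$.

Two DAGs are \emph{d-equivalent} if they have the same d-separations, or equivalently the same skeleton and unshielded colliders. The \emph{CPDAG} $\ce$ of a class directs exactly the edges on which all members agree. The connected components of its undirected part are its \emph{chain components}. By \cite[Theorem 4.1]{AMP}, they are chordal, $\ce$ has no induced subgraph $a\to b-c$, and no cycle of undirected and forward edges of $\ce$ contains a directed edge. In particular, all nodes of a chain component $B$ have the same set $\pa(B)$ of parents outside $B$.

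Meek's rules \cite{Meek} orient only edges that are forced by acyclicity and by the known unshielded colliders, and they compute $\ce$ in polynomial time. The first rule turns an induced $a\to b-c$ into $a\to b\to c$.

\subsection{$C^*$-separation}
Let $(\cg,C)$ be a weighted DAG on $V$, with $|V|=n$. The weight of a directed path is the product of its edge weights. A directed $p$--$v$ path is \emph{critical} if it has the largest possible weight $c^*_{pv}$, where $c^*_{vv}=1$. The weights are \emph{generic} if all critical paths are unique.

For $K\subseteq V$, the \emph{critical DAG} has an edge $p\to v$ if $p\in\an(v)$ and no critical $p$--$v$ path has an interior node in $K$. Distinct nodes $i,j\notin K$ are \emph{$C^*$-connected} given $K$ if, possibly after interchanging them, the critical DAG contains one of the paths
\[
i\to j,\quad i\leftarrow p\to j,\quad i\to\ell\leftarrow j,\quad
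i\leftarrow p\to\ell\leftarrow j,\quad i\leftarrow p\to\ell\leftarrow q\to j
\]
with $\ell\in K$ and $p,q\notin K$. We then write $\con ijK$, and otherwise $\sep ijK$. A \emph{query} asks which of the two holds.

For $p\in\An(v)$, let $I(p,v)$ be the set of nodes on critical $p$--$v$ paths, endpoints included, and put
\begin{equation}\label{eq:A}
A_K(v)=\{p\in\An(v)\setminus K: I(p,v)\cap K\subseteq\{v\}\}.
\end{equation}
Comparing with the five paths above, $\con ijK$ holds if and only if
\begin{equation}\label{eq:con}
A_K(i)\cap A_K(j)\ne\emptyset,\quad\text{or}\quad
A_K(\ell)\text{ meets both }A_K(i)\text{ and }A_K(j)\text{ for some }\ell\in K.
\end{equation}
The sets $A_K(v)$ grow when $K$ shrinks. The following lemma uses only \eqref{eq:A} and \eqref{eq:con}.

\begin{lemma}\label{lem:anc}
Let $S$ be ancestral, $u\in S$ and $v\in\de(u)\setminus S$. Then $\sep uv{S\setminus u}$ holds if and only if $I(u,v)$ meets $S\setminus u$.
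\end{lemma}
\begin{proof}
For $K=S\setminus u$ we have $A_K(u)=\{u\}$, and $A_K(\ell)\subseteq\{u\}$ for all $\ell\in K$. So \eqref{eq:con} holds exactly when $u\in A_K(v)$.
\end{proof}

\subsection{The weighted transitive reduction}
The \emph{weighted transitive reduction} $\ch$ of $(\cg,C)$ keeps those edges which are the unique critical path between their endpoints \cite{GK,AHN}. A critical $p$--$v$ path with the largest number of edges lies in $\ch$. Hence $\ch$, with the inherited weights, has the same numbers $c^*_{pv}$ as $\cg$. These determine the sets $I(p,v)=\{m:c^*_{pm}c^*_{mv}=c^*_{pv}\}$, so $\ch$ has the same maxoid $\cm$.

From now on, graph notation refers to $\ch$ unless another DAG is named, and $d$ is the maximal in-degree of $\ch$. It is at most that of $\cg$, and our algorithms do not need to know it.

\begin{definition}
A DAG \emph{represents} $\cm$ if it is the weighted transitive reduction of a weighted DAG with maxoid $\cm$. It does so \emph{generically} if the weights can be chosen generic. For generic $C$, an edge of $\ch$ is \emph{identifiable} if it occurs, with the same direction, in every DAG that generically represents $\cm$.
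\end{definition}

\section{Skeleton retrieval and collider orientation}\label{sec:elim}

This section establishes the following result.

\begin{theorem}\label{thm:elim}
For every weighted DAG, Algorithm~\ref{alg:elim} below returns a DAG that is d-equivalent to $\ch$. It uses $O(n^2+nd^22^d)$ queries and time $2^dn^{O(1)}$.
\end{theorem}

We first isolate the part of faithfulness that survives in MLBNs; compare the conditions of \cite{RSZ}. Say that the oracle \emph{fits} a DAG $\cf$ on $U\subseteq V$ if, for all distinct $i,j\in U$ and all $K\subseteq U\setminus\{i,j\}$,
\begin{enumerate}
\item[(F1)] $\sep ijK$ holds whenever $K$ d-separates $i$ and $j$ in $\cf$;
\item[(F2)] $\con ijK$ holds whenever $i$ and $j$ are adjacent in $\cf$ or have a common child in $K$.
\end{enumerate}
The oracle fits $\ch$. Indeed, (F1) is \cite[Proposition 2.6]{AHN} applied to $\ch$, and (F2) holds because $\pa(v)\setminus K\subseteq A_K(v)$. Fitting is preserved when we pass to a d-equivalent DAG or delete a sink. If the oracle fits $\cf$, then $\con ij{U\setminus\{i,j\}}$ holds exactly for the edges of the moral graph of $\cf$.

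Let $\mb(v)$ be the set of neighbors of $v$ in that moral graph. We say that $v$ \emph{passes} if $\con abK$ holds for all queries with
\[
v\in K\cup\{a,b\}\subseteq\mb(v)\cup v.
\]

\begin{lemma}\label{lem:sink}
Suppose that the oracle fits $\cf$. Every sink of $\cf$ passes. If $v$ passes, then $\cf$ is d-equivalent to the DAG obtained from $\cf-v$ by adding $v$ as a sink with parent set $\mb(v)$.
\end{lemma}
\begin{proof}
A sink has $\mb(v)=\pa(v)$, so it passes by (F2). Now let $v$ pass.

First, every $a\in\mb(v)$ is adjacent to $v$. Otherwise put $S=\An(\{v,a\})$ and $K=(\mb(v)\cap S)\setminus a$. No common child of $v$ and $a$ lies in $S$, so $K$ contains all neighbors of $v$ in the moral graph of $\cf[S]$. Then (F1) gives $\sep vaK$, a contradiction.

Second, every child $c$ of $v$ is adjacent to every other $a\in\mb(v)$. Suppose not. If $a\in\de(c)$, then $a$ is also a child of $v$, and we interchange $a$ and $c$. So we may assume $a\notin\de(c)$. Then (F1) gives $\sep ca{\pa(c)}$, although $v\in\pa(c)\subseteq\mb(v)\cup v$.

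Now reverse all edges out of $v$. The result is the DAG in the statement. By the first claim no unshielded collider is lost, and by the second none is created.
\end{proof}

\begin{algo}[Elimination]\label{alg:elim}
Set $U=V$, and find the moral graph by querying each pair given all other nodes. Store all answers, so that no query is asked twice. While $U\neq\emptyset$:
\begin{enumerate}
\item Test the nodes of $U$ in order of increasing $|\mb(v)|$, until some node $v$ passes.
\item Declare $\mb(v)$ to be the parent set of $v$ in the output. Delete $v$ from $U$ and from the moral graph.
\item For each pair $a,b$ of these parents, delete the moral edge $a-b$ if $\sep ab{U\setminus\{a,b\}}$ holds.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:elim}]
At the start of each round, the oracle fits $\ch[U]$ and the stored graph is the moral graph of $\ch[U]$. This is true initially. It is preserved by Lemma~\ref{lem:sink}, because deleting a sink can only remove moral edges at that sink or between its parents. A passing node always exists, since $\ch[U]$ has a sink. Adding the same sink to two d-equivalent DAGs gives d-equivalent DAGs. So Lemma~\ref{lem:sink} and induction on $|U|$ show that the output is d-equivalent to $\ch$.

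A sink of $\ch[U]$ has $|\mb(v)|\le d$, so only nodes with $|\mb(v)|\le d$ are ever tested. The set $\mb(v)$ never grows. Hence all tests of $v$ together use at most $\binom{d+1}22^{d-1}$ distinct queries. The remaining queries number at most $\binom n2+n\binom d2$. There are at most $n^2$ tests, which gives the time bound.
\end{proof}

The output depends only on $\cm$. Consequently, all DAGs that represent $\cm$ are d-equivalent.

\section{The ElimStar algorithm}\label{sec:star}

\subsection{Cycles that the oracle can orient}
In \cite[Lemma 4.14]{AHN}, an induced cycle is called \emph{orientable} if it has a unique collider $k$ and contains the critical path from each of its nodes to $k$. It is noted there that this cannot in general be verified from the oracle. In fact, no correct algorithm whose only input is the oracle can orient all such cycles.

\begin{example}\label{eg:five}
Take the edges $1\to2$, $2\to3$, $2\to4$, $1\to5$, $3\to5$ and $4\to5$, with $c_{23}c_{35}>c_{24}c_{45}$ and $c_{15}>c_{12}c_{23}c_{35}$. The cycle on $\{2,3,4,5\}$ is orientable. By \eqref{eq:con}, $\sep25K$ holds exactly when $\{1,3\}\subseteq K$. For distinct $i,j\in\{1,3,4\}$, the statement $\sep ijK$ holds exactly when $2\in K$ and $5\notin K$. So the maxoid is invariant under interchanging $1$ and $3$, and the edge $2\to3$ is not identifiable.
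\end{example}

The cycles which \cite[Proposition 4.15]{AHN} certifies from the oracle are the induced cycles with a unique collider $k$ such that every path from another node of the cycle to $k$ which leaves the cycle contains an unshielded collider. \texttt{PCstar} orients such a cycle if its source is not adjacent to $k$ \cite[Remark 4.16]{AHN}. We work with a larger class.

\begin{definition}
An \emph{isolated cycle} of $\ch$ consists of two internally disjoint directed paths from a node $s$ to a node $k$, each with at least two edges, such that there is no other trek between $s$ and $k$ and neither of the two edges at $s$ lies in a triangle of the skeleton.
\end{definition}

A certified cycle whose source $s$ is not adjacent to $k$ is isolated. Indeed, a third trek would leave the cycle and have no collider. A triangle on an edge $s\to x$ with third node $m$ would give a path $s,m,x,\dots,k$ which leaves the cycle and has no unshielded collider.

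\subsection{Orienting bridges}
Let $\ce$ be the CPDAG of $\ch$. An undirected edge $u-y$ of $\ce$ is a \emph{bridge} if its deletion splits its chain component $B$ into two parts, $B_u\ni u$ and $B_y\ni y$. Let $D_y$ be the set of nodes reachable from $y$ along undirected and forward edges of $\ce$ without using the bridge, and define $D_u$ likewise. Then $D_y\cap B=B_y$ and $D_y\cap\pa(B)=\emptyset$.

\begin{lemma}\label{lem:bridge}
If the bridge is directed $u\to y$ in $\ch$, then $\pa(y)=\pa(B)\cup u$ and $\De(y)=D_y$.
\end{lemma}
\begin{proof}
The connected DAG $\ch[B]$ has no unshielded collider. It therefore has a unique source, because a shortest path between two sources would contain an unshielded collider. This source has a directed path within $B$ to every node of $B$, including $u$, so it lies in $B_u$. Its paths to $B_y$ pass through $y$. Hence $B_y\subseteq\De(y)$, which gives the first claim. A parent of a chain component is a parent of all its nodes, so $D_y\subseteq\De(y)$. Conversely, a directed path from $y$ does not use the bridge, so it stays in $D_y$.
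\end{proof}

We orient a bridge as $u\to y$ if one of the following holds.
\begin{enumerate}
\item[($\mathcal B$1)] For $K=V\setminus(D_y\cup u)$, some $k\in D_y\setminus y$ satisfies $\sep ukK$ and $\con ykK$.
\item[($\mathcal B$2)] Some $k\in D_u\setminus u$ satisfies $\sep uk{\pa(B)\cup y}$.
\end{enumerate}

\begin{proposition}\label{prop:rules}
The two rules only produce edges of $\ch$. They orient a bridge $u\to y$ of $\ch$ in each of the following cases:
\begin{enumerate}
\item[(i)] some critical path from $u$ to a node $k\in\de(y)$ has its second node outside $\De(y)$;
\item[(ii)] some node $k$ is reached from $u$ by a directed path avoiding $y$, and $y\in I(p,k)$ for all $p\in\An(u)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Suppose that $y\to u$ in $\ch$. We show that neither rule applies. By Lemma~\ref{lem:bridge}, $\pa(u)=\pa(B)\cup y$ and $\De(u)=D_u$. For $k\in\de(u)$ we have $u\in A_{\pa(u)}(k)$, which excludes ($\mathcal B$2).

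Let $K$ be as in ($\mathcal B$1), and let $p\in A_K(y)$. Since $\pa(B)\subseteq K$, we have $p\in B$. Every directed $p$--$u$ path stays in $B$ and so ends with $y\to u$. Thus $I(p,u)=I(p,y)\cup u$, and $p\in A_K(u)$. So $A_K(y)\subseteq A_K(u)$, and by \eqref{eq:con} the statement $\con ykK$ implies $\con ukK$. This excludes ($\mathcal B$1).

Now let $u\to y$ in $\ch$. In case (i), the set $K\cup u=V\setminus\De(y)$ is ancestral, so Lemma~\ref{lem:anc} gives $\sep ukK$. Also $y\in A_K(k)$, so ($\mathcal B$1) applies. In case (ii) we have $k\in D_u\setminus u$. Put $L=\pa(B)\cup y$. By Lemma~\ref{lem:bridge}, the set $A_L(u)$ and all sets $A_L(\ell)$ with $\ell\in L$ lie in $\An(u)$. By hypothesis $A_L(k)$ is disjoint from $\An(u)$. Hence $\sep ukL$ holds and ($\mathcal B$2) applies.
\end{proof}

\begin{example}
Reverse the edge $1\to2$ in Example~\ref{eg:five}, and let $2\to3\to5$ be the unique critical $2$--$5$ path. The three edges at $2$ are undirected in $\ce$, and no cycle is certified or even isolated. Nevertheless, case (i) orients $2\to1$ and $2\to4$, and case (ii) orients $2\to3$.
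\end{example}

\subsection{The algorithm and its optimality}
We now combine the two phases.

\begin{algo}[\texttt{ElimStar}]
Run Algorithm~\ref{alg:elim} and compute the CPDAG $\ce$ of its output. Apply ($\mathcal B$1) and ($\mathcal B$2) to both directions of every bridge of $\ce$. Close the result under Meek's rules.
\end{algo}

\begin{theorem}\label{thm:main}
For every weighted DAG, \texttt{ElimStar} returns a partially directed graph with the skeleton and unshielded colliders of $\ch$, in which every isolated cycle of $\ch$ is fully oriented. Each of its directed edges occurs in every DAG that represents $\cm$. The algorithm uses $O(n^2+nd^22^d)$ queries and time $2^dn^{O(1)}$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:elim} and Proposition~\ref{prop:rules}, the skeleton and colliders are correct and all directed edges belong to $\ch$. The output depends only on $\cm$, so the same is true for every DAG representing $\cm$. The bridges form a forest, so the two rules use at most $6n^2$ queries. This gives the stated bounds.

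Consider an isolated cycle whose paths begin with $s\to x$ and $s\to y$, where the path through $x$ is critical. In a chordal graph, an edge that lies on a cycle lies in a triangle. So each of these two edges is either directed in $\ce$ or a bridge.

We have $x\notin\de(y)$, since otherwise there is a third directed $s$--$k$ path. Thus case (i) of Proposition~\ref{prop:rules} covers $s\to y$. Next let $p\in\An(s)$. If a directed $p$--$k$ path avoided $s$, then its last node in $\An(s)$ would be the top of a third trek between $s$ and $k$. So all directed $p$--$k$ paths pass through $s$, and $x\in I(p,k)$. Thus case (ii) covers $s\to x$.

Finally, the cycle has no chord, because a chord would give a third directed $s$--$k$ path. Meek's first rule therefore orients the rest of both paths.
\end{proof}

To show optimality we delete one edge from a clique, as in the lower bounds for d-separation in \cite{MAGK,FZU}. Here the weights must be chosen so that critical paths do not reveal the change.

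\begin{theorem}\label{thm:lower}
Let $1\le d\le n/2$. Suppose that an algorithm finds the skeleton of $\ch$ with probability at least $2/3$ for every generic weighted DAG with $n$ nodes and in-degree at most $d$. Then it makes $\Omega(n^2+nd^22^d)$ queries in expectation on some such input.
\end{theorem}
\begin{proof}
If two inputs have different skeletons, then on either input the algorithm must, with probability at least $1/3$, ask a query on which they differ. The empty graph and the graph with the single edge $i\to j$ differ only on queries about the pair $i,j$. This gives $\frac13\binom n2$ queries, which suffices for $d\le2$.

Let $d\ge3$, and partition $V=Q\cup T$ with $|Q|=d$. The base model is a complete DAG on $Q$ together with all edges from $Q$ to $T$, all of weight $1/2$. Its separations are the statements $\sep t{t'}K$ with $t,t'\in T$ and $Q\subseteq K$.

Fix $z\in Q$. Choose $t\in T$, a pair $\{a,b\}\subseteq Q\setminus z$, and a set $S\subseteq Q\setminus\{a,b,z\}$. Order $Q\cup t$ as $t$, then $S$, then $a,b$, then the rest of $Q$ with $z$ last. Take the complete DAG in this order, delete $a\to b$, and add all edges from $Q$ to $T\setminus t$. Give weight $2/3$ to the edges out of $z$ and $1/2$ to all others. This model is generic, is its own reduction, and has in-degree $d$. For $t'\in T\setminus t$, the critical $t$--$t'$ path is $t\to z\to t'$.

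Any two nodes of $T$ are still separated if $Q\subseteq K$, by (F1). Suppose that $c\in Q\setminus K$. Two nodes of $T\setminus t$ are then connected through their common parent $c$. The nodes $t$ and $t'$ are also connected: if $z\notin K$ then $t\in A_K(t')$, and if $z\in K$ we use $t\to z\leftarrow c\to t'$. The only other non-adjacent pair is $a,b$. Its common parents are $S\cup t$, and all remaining nodes are common children. So it is separated by $S\cup t$ and by no other set.

Hence this model differs from the base model in the single statement $\sep ab{S\cup t}$. There are $(n-d)\binom{d-1}22^{d-3}$ such statements. On the base model each is queried with probability at least $1/3$.
\end{proof}

\section{Orienting all identifiable edges}\label{sec:complete}

In this section $C$ is generic, and $N$ is the number of DAGs that are d-equivalent to $\ch$.

\subsection{A complete algorithm}
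We need a subroutine that proposes a query on which two known models differ. It is an algorithmic use of the fact that separating sets are closed under union, which is the amalgamation property of \cite{BFHN}.

\begin{lemma}\label{lem:compare}
Given the sets $I(p,v)$ of two weighted DAGs on $V$, one can find in polynomial time a statement on which their maxoids differ, if there is one.
\end{lemma}
\begin{proof}
By symmetry, suppose that $K$ separates $i$ and $j$ in the first model but not in the second. The connection in the second model is witnessed by a node $p\in A_K(i)\cap A_K(j)$, or by a triple $(p,\ell,q)$ with $\ell\in K$, $p\in A_K(i)\cap A_K(\ell)$ and $q\in A_K(\ell)\cap A_K(j)$. Let $W$ be the union of the two or four sets $I(\cdot,\cdot)$ involved, with $\ell$ removed. Then $K\subseteq V\setminus W$, and the witness works for every $L$ with $K\subseteq L\subseteq V\setminus W$.

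Start with $L=V\setminus W$. As long as some $m\in L$ has $A_L(m)$ meeting both $A_L(i)$ and $A_L(j)$ in the first model, delete $m$ from $L$. While $K\subseteq L$ we have $A_L(\cdot)\subseteq A_K(\cdot)$. So no node of $K$ is ever deleted, and the final $L$ separates $i$ and $j$ in the first model. It thus suffices to run this procedure for all $O(n^5)$ choices of $i$, $j$ and a witness, and to evaluate each resulting statement in both models.
\end{proof}

\begin{theorem}\label{thm:complete}
Given the oracle of a generic weighted DAG, one can list all DAGs that generically represent $\cm$, each with the logarithms of suitable weights, in time $(2^d+N)n^{O(1)}$. In particular, this determines all identifiable edges.
\end{theorem}
\begin{proof}
Compute $\ce$ by Theorem~\ref{thm:elim}. The $N$ members of its class can be enumerated in polynomial time each \cite{WLBL}. Let $\cf$ be one of them, and let ancestors refer to $\cf$. For $u\in\an(v)$, put $f(u,v)=v$ if $u\to v$ is an edge. Otherwise let $f(u,v)$ be the first child $x\in\an(v)$ of $u$, in a topological order, for which $\sep uv{\An(x)\setminus u}$ holds. Discard $\cf$ if there is no such child.

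Next consider the following linear system, a compact form of the cone of weights in \cite[Theorem 2.9]{BFHN}:
\[
\lambda_{vv}=0,\qquad
\lambda_{uv}=w_{ux}+\lambda_{xv}\ \text{ if }x=f(u,v),\qquad
\lambda_{uv}\ge1+w_{ux}+\lambda_{xv}\ \text{ otherwise}.
\]
Here $u\in\an(v)$, and $x$ ranges over the children of $u$ in $\An(v)$. Discard $\cf$ if the system is infeasible. Otherwise find a solution by linear programming, and call $\cf$ with weights $2^{w_{ux}}$ a \emph{candidate}. By induction in reverse topological order, its unique critical paths are obtained by following $f$. So it is generic and is its own reduction.

Suppose that $\cf$ generically represents $\cm$, and let $x_0\neq v$ be the second node of the critical $u$--$v$ path for the corresponding weights. By Lemma~\ref{lem:anc}, $\sep uv{\An(x)\setminus u}$ holds exactly when $x_0\in\An(x)$. Hence $f(u,v)=x_0$. The logarithms of these weights, suitably scaled, solve the system. So $\cf$ yields a candidate with the same critical paths, and hence with maxoid $\cm$.

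Finally, scan the candidates while retaining one of them. If the next candidate has a different maxoid from the retained one, ask the query from Lemma~\ref{lem:compare} and retain whichever agrees with the oracle. Once $\ch$ has been scanned, the retained candidate has maxoid $\cm$, and this remains so. Output all candidates whose maxoid equals that of the last retained one.
\end{proof}

\subsection{Encoding clauses by orientations}
We now construct maxoids in which the directions of certain edges can be chosen freely as far as \eqref{eq:con} is concerned, while only some choices can be realized by weights. The obstruction is a family of prescribed critical paths whose edges can be rearranged into different paths with the same endpoints. Such obstructions were studied for shortest paths by Bodwin \cite{Bod}.

Let $\psi$ be a CNF formula whose clauses have two or three literals on distinct variables. For each variable $x$ take nodes $r_x,r_{\bar x},s_x,t_x$, with edges from each of the first two to each of the last two.

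For a clause with literals $\mu_c$, write $r_c=r_{\mu_c}$ and $r'_c=r_{\bar\mu_c}$, and let $s_c,t_c$ be the other two nodes of the variable of $\mu_c$. The clause receives its own nodes $a,h,q,v$, and nodes $b_c,p_c$ for each literal. Put
\[
P=\{p_c\}_c,\qquad U=\{a,h\}\cup\{b_c\}_c,\qquad Y=P\cup\{q,v\}.
\]
Choose a linear order on $P$, with last element $p_*$. The edges are listed below, and the numbers in parentheses will serve as logarithmic weights. An index that does not occur in the first column ranges over all literals of the clause.
\[
\begin{array}{c|l}
\text{node}&\text{parents}\\\hline
a& r'_c\ (20),\quad s_c\ (\varepsilon_c-1),\quad t_c\ (0)\\
b_c& r_c\ (20),\quad s_c\ (2-\varepsilon_c),\quad t_c\ (1)\\
h& r_c\ (100),\quad r'_c\ (100),\quad s_c\ (0)\\
p_c& a\ (0),\quad h\ (20),\quad b_c\ (0),\quad b_e\text{ for }e\ne c\ (-20),\quad\text{earlier nodes of }P\ (-100)\\
q& a\ (0),\quad h\ (-20),\quad b_c\ (2\varepsilon_c-4),\quad t_c\ (20),\quad p_c\ (-100)\\
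v& h\ (40),\quad q\ (0),\quad s_c\ (60),\quad t_c\ (60),\quad p_*\ (1),\quad\text{other nodes of }P\ (-20)
\end{array}
\]
Let $\sigma$ denote the choice of orders in all clauses, and let $\cf_\sigma$ be the resulting DAG. Its in-degree is at most $11$. In each clause, $\sigma$ \emph{selects} the literal $\mu_c$ with $p_c=p_*$. We call $\sigma$ \emph{consistent} if it never selects both a literal and its negation.

For each $x\in\an(y)$ we \emph{designate} one directed $x$--$y$ path. If $x\to y$ is an edge, we take that edge. The remaining pairs are covered, once each, by the two-edge paths
\begin{gather}
r_ct_ca,\qquad r'_cs_cb_c,\qquad s_caq,\qquad t_cb_cp_c,\qquad ap_*v,\qquad b_cqv,\label{eq:six}\\
t_cap_e\ \ (e\ne c),\qquad s_chp\ \ (p\in P),\qquad r_chy,\ r'_chy\ \ (y\in Y).\notag
\end{gather}
Taking $I(x,y)$ to be the node set of the designated path, \eqref{eq:A} and \eqref{eq:con} define a set of separation statements. This makes sense even if no weights realize the designated paths.

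\begin{lemma}\label{lem:blind}
This set of statements does not depend on $\sigma$. We denote it by $\cm_\psi$.
\end{lemma}
\begin{proof}
It suffices to change the order in one clause. Fix $K$, and write $A'$ and $A$ for the sets \eqref{eq:A} before and after the change. Let $p_*$ refer to the new order. We assume that $i,j$ are connected before the change and show that they are connected after it.

The set $Y$ is a clique, and it contains all proper descendants of the nodes of $Y\cup a$. For $z\notin Y$, the set $A(z)=A'(z)$ is disjoint from $Y$. Moreover $A(q)=A'(q)$, the sets $A(v)$ and $A'(v)$ differ at most in $a$, and for $p\in P$ the sets $A(p)$ and $A'(p)$ differ only within $P$. Nothing changes if $P\subseteq K$, so fix $p^\circ\in P\setminus K$. Adjacent nodes are always connected, so we may assume $i\notin Y$. We first note:
\begin{equation}\label{eq:obs}
\text{if $j=v$ and $A(i)$ contains a node $x\in U\setminus h$, then $i$ and $j$ are connected.}
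\end{equation}
Indeed, let $m\in\{p_*,q\}$ be the middle node of the designated $x$--$v$ path. If $m\notin K$, then $x\in A(v)$. If $m\in K$, then $x,p^\circ\in A(m)$ and $p^\circ\in A(v)$.

\emph{Case 1: $j\in Y$.} If $x\in A(i)\cap A'(j)$, then either $x\in A(j)$, or $(x,j)=(a,v)$ and \eqref{eq:obs} applies. So assume that $\ell\in K$, $x\in A(i)\cap A'(\ell)$ and $y\in A'(\ell)\cap A'(j)$. Note that $x\notin Y$.
\begin{itemize}
\item If $\ell\notin Y$, then $y\notin Y\cup a$, and the same nodes witness the connection after the change.
\item If $\ell=v$, then $j\in P\cup q$, so $j\in A(v)$. Either $x\in A(v)$, or $x=a\in A(j)$.
\item If $\ell=q$, then $x\in A(q)$. The set $A(q)\cap A(j)$ contains $j$ if $j\in P$, and contains $p^\circ$ if $j=v$.
\item If $\ell\in P$, then $x\in A(\ell)$. The node $u$ preceding $\ell$ on the designated $x$--$\ell$ path lies in $U\setminus K$. If $u$ is a parent of $j$, then $u\in A(\ell)\cap A(j)$. Otherwise $j=v$ and $u\ne h$. Then either $x=u$ and \eqref{eq:obs} applies, or $x$ is some $t_c$ and lies in $A(v)$.
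\end{itemize}

\emph{Case 2: $j\notin Y$.} The old witness survives unless it uses $\ell=v$ and the membership $a\in A'(v)$. By symmetry let $a\in A(i)$, which forces $i=a$. Take $y\in A'(v)\cap A(j)$. Then $y\notin Y\cup a$, so $y\in A(v)$. If $p_*\notin K$, then $a\in A(v)$ and we are done. Let $p_*\in K$. If $y$ is some $s_c$ or $t_c$, then $y\in A(a)\cap A(j)$. Otherwise $y\in U$, or $y$ is some $r_c$ or $r'_c$ and $h\notin K$. In both cases $A(p_*)$ contains $y$ and $a$.
\end{proof}

\begin{lemma}\label{lem:weights}
If $\sigma$ is consistent, then $\cf_\sigma$ generically represents $\cm_\psi$.
\end{lemma}
\begin{proof}
Choose an assignment that makes all selected literals true. We specify $w=\log_2C$, so weights add along paths. For a literal $\mu$ on the variable $x$, put $w(r_\mu s_x)=0$, and put $w(r_\mu t_x)=3$ if $\mu$ is true and $-3$ otherwise. In each clause use the table of parents with $\varepsilon_c=w(r_ct_c)$. Then $w(r'_ct_c)=-\varepsilon_c$, and $\varepsilon_c=3$ if $p_c=p_*$.

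We check that each designated path is the unique critical path, treating the initial nodes in reverse topological order. For an edge from $U\cup P$ to $P\cup q$, or from $P$ to $v$, every detour uses an additional edge of weight $-100$ and is lighter. The other pairs joined by more than one path appear below. The last column bounds the weight of every path with a different second node.
\[
\begin{array}{l|c|c}
\text{pair}&\text{designated path}&\text{other paths}\\\hline
(a,v)&1&0\\
(b_c,v),\ p_c=p_*&2&1\\
(b_c,v),\ p_c\ne p_*&\ge-10&-19\\
(h,v)&40&21\\
(t_c,p_c)&1&0\\
(t_c,p_e),\ e\ne c&0&-19\\
(t_c,q)\text{ and }(s_c,p),\ p\in P&20&5\\
(s_c,q)&\varepsilon_c-1&\varepsilon_c-2\\
(t_c,v)\text{ and }(s_c,v)&60&40\\
(r_c,a)&\varepsilon_c&\varepsilon_c-1\\
(r'_c,b_c)&2-\varepsilon_c&1-\varepsilon_c\\
(r_c,b_c)\text{ and }(r'_c,a)&20&5\\
(r_c,y)\text{ and }(r'_c,y),\ y\in Y\cup h&\ge80&63
\end{array}
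\]
So the weights are generic, $\cf_\sigma$ is its own reduction, and its maxoid is $\cm_\psi$.
\end{proof}

\begin{lemma}\label{lem:converse}
Let $\psi$ be satisfiable. Every DAG that represents $\cm_\psi$, generically or not, equals $\cf_\sigma$ for some consistent $\sigma$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:weights} some $\cf_\tau$ represents $\cm_\psi$, so the given DAG is d-equivalent to $\cf_\tau$. The edge $r_c\to b_c$ is forced by the path $r_c\to s_c\to b_c$. Every other edge not inside a set $P$ lies in an unshielded collider. To see this, pair $r_x$ with $r_{\bar x}$ at $s_x$ and $t_x$, pair $s_c$ with $t_c$ at $b_c$, and pair nodes of different variables at $a$ and $h$. At $p_c$ and $q$, the nodes of $U$ are pairwise non-adjacent. At $q$, pair the nodes of $P$ with the $t_c$. At $v$, pair $h$ with $t_c$, and pair the nodes of $P\cup q$ with the $s_c$. Hence the given DAG is $\cf_\sigma$ for some $\sigma$.

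Let $w$ be logarithmic weights with which $\cf_\sigma$ is its own reduction and has maxoid $\cm_\psi$. Let $xmy$ be a designated path for $\sigma$. By Lemma~\ref{lem:blind} we may compute $\cm_\psi$ from the designated paths for $\sigma$. Lemma~\ref{lem:anc} then gives
\[
\sep xy{\An(m)\setminus x}\qquad\text{and}\qquad\con xy{\an(m)\setminus x}.
\]
Applying Lemma~\ref{lem:anc} to the weights $w$, we find that $m$ lies on a critical $x$--$y$ path. Every edge of a reduction is critical, so $xmy$ is critical for $w$. In the same way, $\con{r_c}a{\An(s_c)\setminus r_c}$ shows that $r_cs_ca$ is not critical.

Let $\mu_c$ be a selected literal, and drop the index $c$. The six paths in \eqref{eq:six} give
\begin{align*}
w(rta)&>w(rsa),& w(saq)&\ge w(sbq),& w(apv)&\ge w(aqv),\\
w(r'sb)&\ge w(r'tb),& w(tbp)&\ge w(tap),& w(bqv)&\ge w(bpv).
\end{align*}
In the sum of these inequalities, all edges into nodes of the clause cancel. What remains is
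\[
w(rt)+w(r's)>w(rs)+w(r't).
\]
Negating the literal interchanges $r$ and $r'$, which reverses this inequality. So $\sigma$ is consistent.
\end{proof}

We can now determine the complexity of complete orientation. The Exponential Time Hypothesis (ETH) implies that 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ \cite{IPZ}.

\begin{theorem}\label{thm:hard}
Consider generic weighted DAGs with rational weights and in-degree at most $11$.
\begin{enumerate}
\item[(a)] Given such a weighted DAG explicitly, it is coNP-complete to decide whether a given edge of its reduction is identifiable.
\item[(b)] Under ETH, this cannot be decided in time $2^{o(n)}$, nor in time $N^{o(1)}n^{O(1)}$.
\item[(c)] Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm with access to the oracle always returns a DAG that represents $\cm$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) A certificate of non-identifiability is a DAG which generically represents $\cm$ and contains the reversed edge. To check it, build its candidate as in the proof of Theorem~\ref{thm:complete}, answering queries from the input, and apply Lemma~\ref{lem:compare}. So the problem is in coNP.

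Let $\varphi$ be a formula with $m$ clauses, each on three distinct variables. Take new variables $y,z$. Replace each clause $\mu_1\vee\mu_2\vee\mu_3$ by
\[
(\mu_1\vee\mu_2\vee g)\wedge(\bar g\vee\mu_3\vee\bar z),
\]
with a new variable $g$ for that clause, and add the clause $y\vee z$. The resulting formula $\psi$ has a satisfying assignment with $z$ true if and only if $\varphi$ is satisfiable.

Selecting the literals $g$, $\bar z$ and $y$ is consistent. Lemma~\ref{lem:weights} thus gives an explicit generic weighted DAG with maxoid $\cm_\psi$, in which the clause $y\vee z$ contains the edge $p_z\to p_y$. By Lemmas~\ref{lem:weights} and~\ref{lem:converse}, this edge fails to be identifiable exactly when some consistent $\sigma$ selects $z$. That happens exactly when $\varphi$ is satisfiable.

(b) These instances have $n=O(m)$ nodes and $O(m)$ edges, so $N=2^{O(m)}$.

(c) Given $\varphi$, run the algorithm on $\cm_\varphi$ and stop it when its time bound is exceeded. By Lemma~\ref{lem:blind}, its queries can be answered in polynomial time from an arbitrary choice of orders. Accept if it returns $\cf_\sigma$ for a consistent $\sigma$. If $\varphi$ is satisfiable, this happens by Lemmas~\ref{lem:weights} and~\ref{lem:converse}. If $\varphi$ is unsatisfiable, no consistent $\sigma$ exists.
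\end{proof}

By Lemma~\ref{lem:converse}, the hardness statements remain true if non-generic representations are allowed in the definition of an identifiable edge.

\section{Outlook}\label{sec:outlook}

Our results concern an exact oracle, and we have not implemented the algorithms. \texttt{ElimStar} uses conditioning sets of size up to $n-2$, whereas the skeleton step of \texttt{PCstar} needs only sets of size $d$. With finite samples, this has to be weighed against the smaller number of tests.

Three questions remain open. We do not know the smallest in-degree for which Theorem~\ref{thm:hard} holds. We have proved Theorem~\ref{thm:complete} only for generic weights. Finally, Theorem~\ref{thm:hard} restricts running time and not queries, so it is possible that for fixed $d$ polynomially many queries determine the whole maxoid.

\begin{thebibliography}{99}
\bibitem{AHN} C. Am\'endola, B. Hollering and F. Nowell. A PC algorithm for max-linear Bayesian networks. arXiv:2508.13967, 2025.
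\bibitem{AHST} C. Am\'endola, B. Hollering, S. Sullivant and N. Tran. Markov equivalence of max-linear Bayesian networks. In \emph{Proc. UAI}, 1746--1755, 2021.
\bibitem{AKLT} C. Am\'endola, C. Kl\"uppelberg, S. Lauritzen and N. Tran. Conditional independence in max-linear Bayesian networks. \emph{Ann. Appl. Probab.} 32:1--45, 2022.
\bibitem{AMP} S. Andersson, D. Madigan and M. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. \emph{Ann. Statist.} 25:505--541, 1997.
\bibitem{Bod} G. Bodwin. On the structure of unique shortest paths in graphs. In \emph{Proc. SODA}, 2019. arXiv:1804.09745.
\bibitem{BFHN} T. Boege, K. Ferry, B. Hollering and F. Nowell. Polyhedral aspects of maxoids. arXiv:2504.21068, 2025.
\bibitem{CHM} D. M. Chickering, D. Heckerman and C. Meek. Large-sample learning of Bayesian networks is NP-hard. \emph{J. Mach. Learn. Res.} 5:1287--1330, 2004.
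\bibitem{FZU} M. Franquesa Mon\'es, J. Zhang and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.
\bibitem{GK} N. Gissibl and C. Kl\"uppelberg. Max-linear models on directed acyclic graphs. \emph{Bernoulli} 24:2693--2720, 2018.
\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} 63:512--530, 2001.
\bibitem{Lau} S. Lauritzen. \emph{Graphical Models}. Oxford University Press, 1996.
\bibitem{Meek} C. Meek. Causal inference and causal explanation with background knowledge. In \emph{Proc. UAI}, 403--410, 1995.
\bibitem{MAGK} E. Mokhtarian, S. Akbari, A. Ghassami and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992, 2020.
\bibitem{RSZ} J. Ramsey, P. Spirtes and J. Zhang. Adjacency-faithfulness and conservative causal inference. In \emph{Proc. UAI}, 2006. arXiv:1206.6843.
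\bibitem{SG} P. Spirtes and C. Glymour. An algorithm for fast recovery of sparse causal graphs. \emph{Social Science Computer Review} 9:62--72, 1991.
\bibitem{WLBL} M. Wien\"obst, M. Luttermann, M. Bannach and M. Li\'skiewicz. Efficient enumeration of Markov equivalent DAGs. In \emph{Proc. AAAI}, 2023. arXiv:2301.12212.
\end{thebibliography}
\end{document}
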